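# Sharp Complexity Bounds for Smooth Gap Functions of Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider equilibrium problems whose gap function has a Lipschitz gradient, whose best response is Lipschitz, and whose best-response direction decreases the gap at a rate proportional to its value. If $\kappa$ is the resulting condition number, the classical descent methods need order $\kappa^2$ iterations to halve the gap. We prove that the optimal dimension-free cost of doing so with a randomized method that uses values and gradients of the gap function is $\Theta(\kappa^{3/2})$. The lower bound holds on unconstrained strongly $\nabla$-monotone problems, for which $O(\kappa\log\kappa)$ best responses suffice. Without $\nabla$-monotonicity, the optimal number of best responses is $\Theta(\kappa^2)$ for deterministic methods and $\Theta(\kappa^{4/3})$ for randomized ones, and no further local information on the bifunction improves the latter order. The lower bounds require large dimension. For randomized methods they assume that the queries lie in a ball of arbitrary prescribed radius.

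**Key words:** best response, equilibrium problems, gap functions, lower bounds, oracle complexity.

## 1. Introduction

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $f$ be a continuous bifunction with $f(y,y)=0$. The equilibrium problem is

$$\text{find } y^*\in K \text{ such that } f(x,y^*)\ge 0\quad\forall x\in K. \tag{EP}$$

We assume that $f(\cdot,y)$ is strongly convex with modulus $1$. A convex bifunction can be brought to this form by adding an auxiliary term. The best response, its direction and the gap function are

$$x(y)=\operatorname*{argmin}_{x\in K}f(x,y),\qquad d(y)=x(y)-y,\qquad g(y)=-f(x(y),y).$$

Strong convexity gives

$$\|d(y)\|^2\le 2g(y), \tag{1}$$

and the solutions of (EP) are the zeros of $g$ in $K$.

Mastroeni [12], following the work of Fukushima [9] and Zhu and Marcotte [21] on variational inequalities, proposed to solve (EP) by minimizing $g$. For continuously differentiable $f$ he showed that $g'(y)=-f'_y(x(y),y)$. He also showed that $\langle g'(y),d(y)\rangle\le-\mu\|d(y)\|^2$ under the condition

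$$\langle f'_x(x,y)+f'_y(x,y),\,x-y\rangle\ge\mu\|x-y\|^2\quad\forall x,y\in K, \tag{2}$$

with $\mu>0$, now called strong $\nabla$-monotonicity [2]. The subsequent literature is surveyed in [13]. Recent methods guided by gap functions appear in [1, 6].

The attraction of this approach is that (EP) becomes a smooth minimization problem. We ask how hard that problem is, and whether anything is lost in passing to it.

We work in a class $\mathcal E$ defined by smoothness and by the descent property of $d$, with a condition number $\kappa$. Its unconstrained members satisfying (2) form a subclass $\mathcal M$. Both are defined in Section 2. For large $\kappa$, the numbers of oracle calls needed to halve the gap are as follows.

| Information and type of method | Class $\mathcal E$ | Class $\mathcal M$ |
|---|---|---|
| $g$ and $g'$, randomized | $\Theta(\kappa^{3/2})$ | $\Theta(\kappa^{3/2})$ |
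| best responses, deterministic | $\Theta(\kappa^{2})$ | $O(\kappa\log\kappa)$ |
| best responses, randomized | $\Theta(\kappa^{4/3})$ | $O(\kappa\log\kappa)$ |
| all local information on $f$, randomized | $\Theta(\kappa^{4/3})$ | $O(\kappa\log\kappa)$ |

The upper bounds hold in every dimension. The lower bounds hold in large dimension and, in the randomized case, for methods whose queries stay in a prescribed ball.

The first row is the main result. It shows that minimization of the gap function can be accelerated without convexity. It also shows that treating $g$ as a black box loses a polynomial factor, under the very hypothesis that justifies the reformulation.

For $K=\mathbb R^n$, the functions $g$ considered here satisfy a Polyak–Łojasiewicz inequality with condition number $4\kappa^2$. Gradient descent therefore needs $O(\kappa^2)$ steps [11], which is the optimal order for general functions of that kind [19]. We know of no better bound for minimizing $g$ under our assumptions. The exponents $7/4$ and $5/3$ of nonconvex optimization [3] require Lipschitz second or third derivatives. Acceleration for quasar-convex functions [10, 17] requires descent towards one fixed minimizer, whereas our target $x(y)$ moves. The extragradient method [16] evaluates the operator $f'_x(y,y)$ and relies on its monotonicity, which may fail in $\mathcal E$.

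Our algorithms use the random clock of Even et al. [8]. Related uses of random steps occur in [7, 15, 20], and the extrapolation resembles that of Popov [14]. The lower bounds use the zero-chain and random rotation techniques of [4, 5, 18]. The chain in Lemma 4.3 is modelled on [5].

Throughout, $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $P_K$ is the projection onto $K$. The letter $c$ and the constants in $O(\cdot)$ are positive and independent of the dimension and of $\kappa$. We fix a smooth nondecreasing function $S:\mathbb R\to[0,1]$ with $S=0$ on $(-\infty,\frac14]$, $S=1$ on $[\frac34,\infty)$ and $S'\le3$.

## 2. Gap functions with a descent property

DEFINITION 2.1 *Let $L\ge1$, $0<\sigma\le1$ and $\kappa=L/\sigma$. The class $\mathcal E(L,\sigma)$ consists of the problems for which, on $K$:*

*i) $x(\cdot)$ is $L$-Lipschitz, and $g$ is differentiable with $L^2$-Lipschitz gradient;*

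*ii) $\langle g'(y),d(y)\rangle\le-\sigma g(y)$.*

*The class $\mathcal M(L,\sigma)$ consists of the members of $\mathcal E(L,\sigma)$ for which $K=\mathbb R^n$, $f$ is continuously differentiable, each $f'_x(\cdot,y)$ is $M$-Lipschitz, and (2) holds with $2\mu/M\ge\sigma$.*

The next result connects these conditions with those of [12].

PROPOSITION 2.1 *Let $f$ be continuously differentiable near $K\times K$ and let $M\ge1$.*

*1) If $f'$ is $M$-Lipschitz, then i) holds with $L=2M$.*

*2) If each $f'_x(\cdot,y)$ is $M$-Lipschitz and (2) holds, then ii) holds with $\sigma=\min\{1,2\mu/M\}$.*

*Proof.* 1) The optimality conditions and strong convexity show that $x(\cdot)$ is $M$-Lipschitz. Hence $g'(y)=-f'_y(x(y),y)$ is $2M^2$-Lipschitz.

2) Put $b=\langle f'_x(x(y),y),y-x(y)\rangle\ge0$. By (2), $\langle g',d\rangle\le-b-\mu\|d\|^2$. Smoothness in $x$ gives $g\le b+\frac M2\|d\|^2$. The two inequalities imply ii). □

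PROPOSITION 2.2 *In $\mathcal E(L,\sigma)$, the step $t=\sigma/(2L^2)$ satisfies*
$$g(y+td(y))\le\Big(1-\frac1{4\kappa^2}\Big)g(y).$$

*Proof.* By i), ii) and (1), $g(y+td)\le(1-t\sigma+t^2L^2)g(y)$. □

REMARK 2.1 No line search along $d$ improves this order. On $\mathbb R^2$ let $F(y)=\mu y+y^\perp$, where $y^\perp$ is the rotation of $y$ by a right angle and $0<\mu\le\frac12$. The bifunction $\langle F(y),x-y\rangle+\frac12\|x-y\|^2$ belongs to $\mathcal M(2,2\mu)$. For every $t$,
$$g(y+td)=\big((1-t\mu)^2+t^2\big)g(y)\ge g(y)/(1+\mu^2).$$

We consider three oracles. At a query point $y\in K$:

- the *gap oracle* returns $g(y)$ and $g'(y)$;
- the *best-response oracle* returns $x(y)$;
- the *local oracle* returns $f(x,y')$ for all $x$ and all $y'$ in an arbitrarily small neighbourhood of $y$.

A method knows $K$, $L$ and $\sigma$, chooses its queries adaptively, and outputs a point. It *halves the gap* if the gap at the output is at most half the gap at the starting point.

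## 3. Accelerated methods for EP

The following scheme maintains an estimate $z_k$ of the best response. Under rule (B) it observes the best response. Under rule (G) it tracks the best response from gradients alone.

**Algorithm 3.1**

Step 1. Choose $p_0\in K$ and one of the rules (B), (G). Put $h=1/(8\kappa^{1/3})$ for (B) and $h=1/(72\kappa^{1/2})$ for (G). Put $s=h/L$, $z_0=p_0$ and $k=0$.

Step 2. Draw an independent exponential variable $\tau_k$ of mean $1$ and put
$$y_k=z_k+e^{-s\tau_k}(p_k-z_k).$$

Step 3. According to the chosen rule, put
$$\text{(B)}\quad z_{k+1}=x(y_k),\qquad\text{(G)}\quad z_{k+1}=P_K\Big((1-6h)z_k+6hy_k-\frac{g'(y_k)}{4Lh}\Big).$$

Step 4. Put $p_{k+1}=y_k+s(z_{k+1}-z_k)$, increase $k$ by one and return to Step 2.

All iterates are feasible. Indeed, suppose that $p_k=(1-s)q_k+sz_k$ with $q_k\in K$. Then $y_k=(1-s)q_{k+1}+sz_k$ for a point $q_{k+1}$ of the segment $[q_k,z_k]$, and so $p_{k+1}=(1-s)q_{k+1}+sz_{k+1}$.

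To analyse one iteration, write $y,z,z^+,p^+$ for $y_k,z_k,z_{k+1},p_{k+1}$. Put $x=x(y)$, $d=d(y)$, $\rho=\|z-x\|$ and $b=\|z^+-z\|$. For $0<a\le\frac12$ define

$$W(y,z)=g(y)+a\|z-x(y)\|^2,$$

$$D=s\langle g'(y),z^+-y\rangle+\tfrac12h^2b^2+a\big[\|z^+-x(p^+)\|^2-\rho^2+2h\rho(\rho+\|d\|)\big].$$

LEMMA 3.1 *Suppose that $D\le-rW(y,z)$ in every iteration, where $0<r<1$. Then, for every $\varepsilon>0$,*
$$\Pr\{g(p_k)>\varepsilon g(p_0)\}\le\sqrt{2/\varepsilon}\,(1+r)^{-k/2}. \tag{3}$$

*Proof.* Fix $p_k$ and $z=z_k$, and regard $y$ as a function of $t=\tau_k$. Then $\dot y=s(z-y)$. Put $\psi(t)=W(y(t),z)$ and $\psi^+(t)=W(p^+,z^+)$. The function $\psi$ is bounded and Lipschitz on $[0,\infty)$, and almost everywhere
$$\psi'\le s\langle g'(y),z-y\rangle+2ah\rho(\rho+\|d\|).$$
Moreover $g(p^+)\le g(y)+s\langle g'(y),z^+-z\rangle+\frac12h^2b^2$. Thus $\psi^+-\psi+\psi'\le D\le-r\psi$, and
$$\mathbb E\big[e^{r\tau_k}\psi^+(\tau_k)\big]\le\int_0^\infty e^{-(1-r)t}\big((1-r)\psi-\psi'\big)\,dt=W(p_k,z_k).$$

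Let $\Theta_k=\tau_0+\dots+\tau_{k-1}$. By induction and (1),
$$\mathbb E\big[e^{r\Theta_k}g(p_k)\big]\le W(p_0,p_0)\le2g(p_0).$$
Since $\mathbb E e^{-r\Theta_k}=(1+r)^{-k}$, the Cauchy–Schwarz inequality gives $\mathbb E\sqrt{g(p_k)}\le\sqrt{2g(p_0)}\,(1+r)^{-k/2}$. Markov's inequality gives (3). □

THEOREM 3.1 *For every problem in $\mathcal E(L,\sigma)$, Algorithm 3.1 satisfies (3) with*
$$r=\frac1{16\kappa^{4/3}}\ \text{ under rule (B)},\qquad r=\frac1{144\kappa^{3/2}}\ \text{ under rule (G)}.$$
*Hence, for $\varepsilon\le\frac12$, the gap is reduced by the factor $\varepsilon$ with probability at least $9/10$ after $O(\kappa^{4/3}\log\frac1\varepsilon)$ best responses, or after $O(\kappa^{3/2}\log\frac1\varepsilon)$ gradients of $g$.*

*Proof.* In both cases $r=h/(2\kappa)$, and ii) gives $s\langle g',d\rangle\le-(h/\kappa)g$.

*Rule (B).* Take $a=h^2$. Here $b=\rho$ and $\|z^+-x(p^+)\|\le h\rho$. By (1), $2h\rho\|d\|\le\rho^2/8+16h^2g$. Therefore
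$$D\le-\Big(\frac h\kappa-16h^4\Big)g+a\rho^2\Big(\frac12+h^2-1+2h+\frac18\Big)\le-rg-\frac{a\rho^2}{10}\le-rW.$$

*Rule (G).* Take $a=2h^2$ and put $\tilde z=(1-6h)z+6hy$. The projection inequality gives
$$s\langle g'(y),z^+-x\rangle\le a\big(\|\tilde z-x\|^2-\|z^+-x\|^2-\|z^+-\tilde z\|^2\big).$$
We use four further estimates:
$$\begin{aligned}
\|z^+-x(p^+)\|^2&\le(\|z^+-x\|+hb)^2\le\|z^+-x\|^2+h\rho^2+4hb^2,\\
\|\tilde z-x\|^2&\le(1-6h)\rho^2+6h\|d\|^2,\\
2h\rho(\rho+\|d\|)&\le3h\rho^2+h\|d\|^2,\\
\tfrac12b^2&\le\|z^+-\tilde z\|^2+72h^2(\rho^2+\|d\|^2).
\end{aligned}$$
The first uses $\|z^+-x\|\le\rho+b$. The total coefficient of $b^2$ in the resulting bound for $D$ is $a(\frac14+4h)\le a/2$. Since $72h^2\le h$, we obtain
$$D\le-\frac h\kappa g+a\big(-h\rho^2+8h\|d\|^2\big)\le-\Big(\frac h\kappa-32h^3\Big)g-ha\rho^2\le-rW.$$
Lemma 3.1 applies in both cases. □

Under (2), best responses can be used more efficiently through implicit steps.

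PROPOSITION 3.1 *In $\mathcal M(L,\sigma)$, a deterministic method multiplies the gap by at most $1-1/(5\kappa)$ using $\lceil\log_2 8\kappa\rceil$ best responses.*

*Proof.* Fix $y$ and put $s=1/(2L)$. The map $u\mapsto(y+sx(u))/(1+s)$ is a contraction with factor $\frac12$. Its fixed point satisfies $\bar y=y+s\bar d$, where $\bar d=d(\bar y)$.

By (2), the function $t\mapsto f(y+t\bar d+\bar d,\,y+t\bar d)$ has derivative at least $\mu\|\bar d\|^2$. Since $g(\bar y)\le\frac M2\|\bar d\|^2$,
$$g(y)\ge-f(y+\bar d,y)\ge g(\bar y)+s\mu\|\bar d\|^2\ge\Big(1+\frac1{2\kappa}\Big)g(\bar y).$$

Let $u$ result from $j=\lceil\log_28\kappa\rceil$ iterations of the contraction, started at $y$. Then $\|u-\bar y\|\le2^{-j}s\|\bar d\|$. The function $\sqrt{2g}$ is $L$-Lipschitz, because $g\ge0$ has an $L^2$-Lipschitz gradient on $\mathbb R^n$. With (1), this gives
$$g(u)\le\Big(1+\frac1{16\kappa}\Big)^2g(\bar y)\le\Big(1-\frac1{5\kappa}\Big)g(y).\qquad\square$$

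## 4. A lower bound for gap function minimization

In the lower bounds, $K=\mathbb R^n$ and the starting point is $0$. A method is *$R$-bounded* if its queries and its output have norm at most $R$. All our examples have $g(0)\le2$. On such problems, a fixed number of steps of any method above stays in a ball whose radius is independent of $n$. These methods are therefore covered.

THEOREM 4.1 *There are absolute constants $L_0,\sigma_0,c$ with the following property. Let $0<\sigma\le\sigma_0$ and $R>0$, and let $n$ be sufficiently large in terms of $\sigma$ and $R$. For every $R$-bounded randomized method making at most $c\sigma^{-3/2}$ calls to the gap oracle, there is a problem in $\mathcal M(L_0,\sigma)$ on which it halves the gap with probability at most $1/10$.*

We first build a function that is hard to minimize but has a Lipschitz descent field. We then add one coordinate and realize this function as the restriction of a gap function to a hyperplane. The best response points mainly along the added coordinate, while the gradient of the gap does not reveal that direction.

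The first lemma is the usual argument for hiding directions.

LEMMA 4.1 *Let $e_1,\dots,e_J$ be a uniformly random orthonormal frame in a space of dimension $n'>J$. Points $y^1,\dots,y^T$ of norm at most $R$ are chosen successively. After each choice, one frame vector is disclosed. Each point, and the index disclosed after it, depend only on the earlier disclosures and on independent randomness. Then, with probability at least $1-TJR^2/(\delta^2(n'-J))$, we have $|\langle y^k,e_j\rangle|<\delta$ whenever $e_j$ was undisclosed when $y^k$ was chosen.*

*Proof.* Given the past, an undisclosed vector is uniform on the unit sphere of a subspace of dimension at least $n'-J$. Thus $\mathbb E\langle y^k,e_j\rangle^2\le R^2/(n'-J)$. Apply Chebyshev's inequality and a union bound. □

A differentiable function $\gamma:\mathbb R^J\to\mathbb R$ is a *chain* if $y_i=\dots=y_J=0$ implies $\partial_j\gamma(y)=0$ for all $j>i$. The next lemma makes any chain insensitive to small trailing coordinates.

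LEMMA 4.2 *Let $\gamma$ be a chain with $O(1)$-Lipschitz gradient, and let $\delta>0$. There are $\delta'\in(0,\delta]$ and a function $\tilde\gamma$ with $O(1)$-Lipschitz gradient, uniformly in $J$ and $\delta$, such that:*

*i) $|\tilde\gamma-\gamma|+\|\tilde\gamma'-\gamma'\|\le\delta$, and $\tilde\gamma=\gamma$ where $|y_J|\ge\delta$;*

*ii) on the set where $|y_i|,\dots,|y_J|<\delta'$, the function $\tilde\gamma$ depends only on $y_1,\dots,y_i$.*

*Proof.* Take a small $\epsilon\le1/J$ and put $\delta'=\epsilon e^{-1/\epsilon}/(4\sqrt J)$. Define
$$E(t)=tS\big(|t|/(4\delta')\big),\qquad\lambda(r)=S\big(1+\epsilon\log(r/\epsilon)\big),\qquad\lambda(0)=0.$$
Put $\pi_1(y)=y_1$ and, for $j\ge2$,
$$r_j(y)^2=\sum_{l\ge j-1}E(y_l)^2,\qquad\pi_j(y)=y_j\lambda(r_j(y)).$$
Let $\tilde\gamma=\gamma\circ\pi$. On the set in ii), $r_j=0$ for $j>i$, and no $r_j$ depends on $y_i,\dots,y_J$. This proves ii).

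We have $\lambda(r)=0$ for $r\le\epsilon e^{-1/\epsilon}$ and $\lambda(r)=1$ for $r\ge\epsilon$. Also $\lambda'=O(\epsilon/r)$ and $\lambda''=O(\epsilon/r^2)$. The norm $t_j$ of $(y_{j-1},\dots,y_J)$ is at most $r_j+\epsilon e^{-1/\epsilon}$. The chain property gives $\partial_j\gamma(\pi(y))=O(t_j)$.

Where $\lambda(r_j)$ is not locally constant, we have $t_j\le2r_j$, $r_j'=O(1)$ and $r_j''=O(1/r_j)$. Consequently $\pi_j'$ differs by $O(\epsilon)$ from $\lambda(r_j)$ times the $j$th coordinate vector, and $\partial_j\gamma(\pi)\,\pi_j''=O(\epsilon)$. Summing over $j$, we find that $\tilde\gamma'$ is $O(1+J\epsilon)$-Lipschitz.

Only coordinates with $r_j<\epsilon$ are altered, and these have $t_j\le2\epsilon$. Thus the differences in i) are $O(J\epsilon)$. Finally, $\pi(y)=y$ if $|y_J|\ge\epsilon$. A sufficiently small $\epsilon$ gives i). □

We call a smooth map *tame* if it and each of its derivatives are bounded in norm by constants depending only on the order of differentiation.

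LEMMA 4.3 *Fix $0<\eta\le1/100$. For every sufficiently large integer $m$, put $\mu=\eta/(420m^2)$. In some dimension at least $cm^3$, with $c$ depending on $\eta$, there are a symmetric matrix $C$, a tame function $\psi$ and a tame field $v$ with the following properties. If*
$$G(z)=\tfrac12(1+\|Cz\|^2)+\psi(z),\qquad V(z)=Cz+v(z),\qquad\Delta=\langle G',V\rangle,$$
*then:*

*i) $\mu I\preceq C\preceq3I$, $|\psi|\le\eta$, $\|v\|\le\eta$, and $\psi,v$ vanish where $\|Cz\|\ge1$;*

*ii) $G$ is a chain;*

*iii) $\Delta\ge-1$ everywhere, and $\Delta\ge\mu$ wherever the last coordinate of $z$ is at most $\frac14$.*

*Proof.* Let $\epsilon$ be a sufficiently small multiple of $\eta$ and put $N=\lfloor\epsilon^2m^2\rfloor$. For $z=(z_0,\dots,z_{Nm})$, put $a_j=z_j$ if $m$ divides $j$, and $a_j=\sqrt m\,z_j$ otherwise. Write $\zeta_i=z_{im}$. Define $C\succ0$ by
$$\|Cz\|^2=q(z):=\frac1m\sum_{j=1}^{Nm}(a_j-a_{j-1})^2+\frac1{m^2}\sum_{i=0}^N\zeta_i^2.$$
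The matrix $C^2$ is tridiagonal and $q\le5\|z\|^2$. For $im<j<(i+1)m$ we have $a_j^2\le2\zeta_i^2+2m\sum(a_l-a_{l-1})^2$, the sum being over that block. Hence $\|z\|^2\le3m^2q$, and $C\succeq I/(2m)$.

Choose fixed smooth nondecreasing functions $U_0,U$ with compactly supported derivatives such that $U_0'\ge3$ on $[-1,1]$, $U'\ge3$ on $[\frac14,1]$ and $U'(0)=0$. Put $U_i=U$ for $i\ge1$ and
$$\varphi(z)=-\frac1{m^2}\sum_{i=0}^NU_i(\zeta_i),\qquad u(z)=z+C^{-2}\varphi'(z).$$
Then $\varphi=O(\epsilon^2)$, $\varphi'=O(\epsilon/m)$, and the higher derivatives of $\varphi$ are $O(m^{-2})$. So all derivatives of $u$ of positive order are $O(1)$. With $\lambda=1-S(q)$, define
$$\psi=\lambda\varphi,\qquad v=\frac{\eta\lambda u}{\sqrt{1+\|u\|^2}}.$$
These are tame, and i) and ii) hold.

We next show that
$$\zeta_N\le\tfrac14\quad\Longrightarrow\quad\ell:=\|Cu\|\ge\frac1{14m}. \tag{4}$$
Let $t^i$ be the vector whose sequence $(a_j)$ equals $1$ at $im$, vanishes at the other multiples of $m$, and is linear in between. Then $q(t^i)\le3/m^2$ and $\langle C^2u,t^i\rangle=r_i/m^2$, where
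$$r_i=\zeta_i+\sum_{\substack{0\le i'\le N\\ |i'-i|=1}}(\zeta_i-\zeta_{i'})-U_i'(\zeta_i).$$
Therefore $\ell\ge|r_i|/(\sqrt3\,m)$, and it suffices to find an index with $r_i\le-\frac18$.

Suppose that there is none. At an index minimizing $\zeta_i$ we have $\zeta_i\ge r_i$, so all $\zeta_i$ exceed $-\frac18$. Then $2\zeta_0>U_0'(\zeta_0)-\frac14$, which forces $\zeta_0>1$. If $\zeta_{i-1}>1$ and $i<N$, then $3\zeta_i>\frac34+U'(\zeta_i)$, which forces $\zeta_i>1$. Finally $2\zeta_N>\frac78$, a contradiction. This proves (4).

It remains to prove iii). Where $q\le\frac14$, we have $G'=C^2u$ and $Cz=Cu-C^{-1}\varphi'$. Dropping the nonnegative term $\langle C^2u,Cu\rangle$ gives
$$\Delta\ge-\ell\|\varphi'\|+\frac{\eta\ell^2}{\sqrt{1+\|u\|^2}}.$$
This is at least $-1$, since $\ell\le\frac12+O(\epsilon)$. If also $\zeta_N\le\frac14$, then (4) and $\|u\|\le2m\ell$ give $\sqrt{1+\|u\|^2}\le15m\ell$. Hence $\Delta\ge\eta\ell/(30m)\ge\mu$.

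Where $q\ge\frac14$, we have $G'=\omega C^2z+\lambda\varphi'$ with $\omega=1-2S'(q)\varphi\in[\frac12,\frac32]$. Since $\|Cz\|\ge\frac12$ and $C^{-1}\varphi'=O(\epsilon)$,
$$\langle G',u\rangle=\langle\omega Cz+\lambda C^{-1}\varphi',\,Cz+C^{-1}\varphi'\rangle\ge0.$$
Consequently
$$\Delta\ge\langle G',Cz\rangle\ge\frac{\|Cz\|^2}{4m}-O(\epsilon/m)\|Cz\|\ge\frac1{32m}\ge\mu.\qquad\square$$

PROPOSITION 4.1 *Take the data of Lemma 4.3, with $\eta$ a sufficiently small absolute constant. There is a continuously differentiable bifunction in the variables $y=(z,w)$, $w\in\mathbb R$, such that:*

*i) $f(y,y)=0$ and $\frac34I\preceq f''_{xx}\preceq\frac54I$;*

*ii) (2) holds with constant $\mu/12$;*

*iii) $d$ and $g'$ are $O(1)$-Lipschitz;*

*iv) $d(z,0)=(-V(z),1)$, $g(z,0)=G(z)$, and $g$ is a chain.*

*Proof.* Write $x-y=(\xi,t)$, and let $\zeta_N$ be the last coordinate of $z$. Choose smooth cutoffs with values in $[0,1]$: $\chi_1(t)$ equals $1$ on $[\frac34,\frac54]$ and $0$ outside $[\frac12,\frac32]$, while the radial function $\chi_2(\xi)$ equals $1$ for $\|\xi\|\le2$ and $0$ for $\|\xi\|\ge3$. Put $\chi=\chi_1\chi_2$ and
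$$k=(1-\beta)\big(\Delta+2S(4\zeta_N)\big)+\beta,\qquad\beta=S(\|Cz\|^2-9).$$
The function $k$ is tame and $k\ge\mu$. Moreover $k=\Delta$ if $\zeta_N=0$ and $\|Cz\|\le3$. Define
$$\begin{aligned}
\Psi&=\chi\big[\langle v,\xi+Cz\rangle+\tfrac12\|v\|^2-\psi\big],\\
\Gamma&=\frac{\chi\,(k-\langle\xi,C\xi\rangle)-\langle\Psi'_z,\xi\rangle}{t}+\mu t(1-\chi_1).
\end{aligned}$$
Both are functions of $(\xi,t,z)$. The function $\Psi$ and the first term of $\Gamma$ are tame and vanish outside the support of $\chi$.

Choose a smooth $\theta$ with $\theta(0)=0$, $\theta'(0)=1$, $0\le\theta'\le1$, and $\theta'=0$ outside $[-w_0,w_0]$. Here $w_0$ is a small absolute constant. Since $t\ge\frac12$ on the support of $\chi$, there is $B=O(1)$ such that
$$|\langle\Psi'_z,\xi\rangle|\le Bt^2,\qquad|\langle\Gamma'_z,\xi\rangle|\le Bt^2.$$
Define $A$ by $A(0)=-1$ and $A'=(B+1)(1-\theta'+|\theta|)$. The bifunction is
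$$f(x,y)=\tfrac12(\|\xi\|^2+t^2)+\langle Cz,\xi\rangle+A(w)t+\Psi+\theta(w)\Gamma. \tag{5}$$

*Proof of i).* Every term vanishes at $(\xi,t)=0$. The Hessian of $\Psi+\theta\Gamma$ in $(\xi,t)$ is $O(\eta+w_0)$.

*Proof of ii).* The left side $\Sigma$ of (2) is the derivative of (5) with respect to $(z,w)$ in the direction $(\xi,t)$, with $(\xi,t)$ held fixed. Thus
$$\Sigma=\theta'\Sigma_0+(1-\theta')\big[\langle\xi,C\xi\rangle+\langle\Psi'_z,\xi\rangle\big]+\theta\langle\Gamma'_z,\xi\rangle+A't^2,$$
where
$$\Sigma_0=(1-\chi_1)\big[\langle\xi,C\xi\rangle+\mu t^2\big]+\chi_1\big[(1-\chi_2)\langle\xi,C\xi\rangle+\chi_2k\big].$$
The choice of $A$ gives $\Sigma\ge\theta'\Sigma_0+(1-\theta')\mu\|x-y\|^2$. If $\chi_1>0$ and $\chi_2<1$, then $\|\xi\|^2\ge\frac12\|x-y\|^2$. If $\chi>0$, then $\|x-y\|^2\le12$. Hence $\Sigma_0\ge\mu\|x-y\|^2/12$, and ii) follows.

*Proof of iii).* The gradient of (5) in $(\xi,t)$ is $O(1)$-Lipschitz in $(z,w)$. By i), so is $d$. The envelope formula gives
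$$-g'=\big(C\xi+\Psi'_z+\theta\Gamma'_z,\ A't+\theta'\Gamma\big)\quad\text{at }(\xi,t)=d(y).$$
For $|w|\ge w_0$, $A'$ is constant on each half-line and $\theta'=0$. For $|w|\le w_0$, the component $t$ of $d$ is $O(1)$, because it equals $1$ at $w=0$, as shown next. Thus $g'$ is $O(1)$-Lipschitz, and $g'_w=O(1)$ for $|w|\le w_0$.

*Proof of iv).* Let $w=0$. If $\|Cz\|\ge1$, then $v$, $\psi$ and $\Psi$ vanish. Otherwise $\|V\|<2$, so $\chi=1$ near $(-V,1)$. In both cases, near that point, (5) equals
$$\tfrac12\|\xi+V\|^2+\tfrac12(t-1)^2-G.$$
This gives the formulas for $d$ and $g$.

At the best response $\langle g',d\rangle=-\Sigma$, and $\Sigma=\Sigma_0$ when $w=0$. Therefore
$$g'_w(z,0)=\Delta-(1-\chi_2(V))\langle V,CV\rangle-\chi_2(V)k.$$
Suppose that $\zeta_N=0$. If $\chi_2(V)>0$, then $\|Cz\|\le3$ and $k=\Delta$. If $\chi_2(V)<1$, then $V=Cz$ and $G'=C^2z$, so $\langle V,CV\rangle=\Delta$. Hence $g'_w(z,0)=0$. Since $G$ is a chain, so is $g$. □

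*Proof of Theorem 4.1.* Take the problem of Proposition 4.1, of dimension $J\ge cm^3$. Apply Lemma 4.2 to the chain $\gamma=g-\frac12\mu^2\|y\|^2$, with $\delta$ a small multiple of $\mu$. Add to $f$ the term
$$\chi_1(t)\big(\gamma(y)-\tilde\gamma(y)\big).$$
This changes $f''_{xx}$ by $O(\delta)$, and it changes the left side of (2) by at most $2\delta\|x-y\|^2$. The added term vanishes for $|w|\ge\delta$. For $|w|<\delta$, we have $\chi_1=1$ near the best response. The best response is therefore unchanged, and the new gap is $\tilde\gamma+\frac12\mu^2\|y\|^2$.

Place this problem on the span of a uniformly random orthonormal frame $e_1,\dots,e_J$ in $\mathbb R^n$. Add the bifunction $\mu\langle y,x-y\rangle+\frac12\|x-y\|^2$ on the orthogonal complement, and multiply the sum by $2$. The result belongs to $\mathcal M(L_0,c/m^2)$ for an absolute constant $L_0$. Its gap function is
$$\hat g(y)=2\tilde\gamma\big(\langle y,e_1\rangle,\dots,\langle y,e_J\rangle\big)+\mu^2\|y\|^2.$$

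Consider a method making $T\le J-2$ queries, and regard its output as query $T+1$. Simulate it as follows. After query $k$, disclose $e_k$, and answer using $\hat g$ with the arguments of $\tilde\gamma$ beyond the $k$th replaced by zero.

By Lemma 4.1, for large $n$, with probability at least $9/10$ we have $|\langle y^k,e_j\rangle|<\delta'$ for all $j\ge k$. On this event, Lemma 4.2 ii) shows inductively that the simulation coincides with the true run. In particular, the output has $|w|<\delta'$. Since $G\ge\frac12-\eta$, its gap is at least $1-2\eta-O(\delta)$. On the other hand, $\hat g(0)\le1+2\eta+2\delta$. So the gap has not been halved.

Averaging gives a fixed frame for which the probability of success is at most $1/10$. It remains to take $m$ proportional to $\sigma^{-1/2}$. □

## 5. Variational inequalities and best-response methods

For the variational inequality with operator $F$, consider the regularized bifunction of [9]:
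$$f(x,y)=\langle F(y),x-y\rangle+\tfrac12\|x-y\|^2. \tag{6}$$

REMARK 5.1 Suppose that $K$ has diameter $D$, that $F$ is strongly monotone with modulus $\mu$, that $\|F'\|\le1$, and that $F'$ is $\Lambda$-Lipschitz. Then $g'=F+d-(F')^Td$, and (6) belongs to $\mathcal E(\sqrt{7+\Lambda D},\,\min\{1,2\mu\})$. For bounded $\Lambda D$, rule (G) thus reduces Fukushima's gap function by the factor $\varepsilon$ with $O(\mu^{-3/2}\log\frac1\varepsilon)$ gradients.

We now show that rule (B) is optimal in $\mathcal E$, already for variational inequalities, which need not be monotone. Both constructions of this section use the following observation.

LEMMA 5.1 *Let $\rho:\mathbb R^n\to\mathbb R$ and $u:\mathbb R^n\to\mathbb R^n$ be smooth, with $0<\|u\|\le1$. Suppose that $\rho'$, $\rho\rho''$ and $\rho u'$ are $O(1)$, and that $\langle\rho',u\rangle\le-\sigma/2$. Then*
$$f(x,y)=\frac{\|x-y-\rho(y)u(y)\|^2-\|\rho(y)u(y)\|^2}{2\|u(y)\|^2}$$
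*belongs to $\mathcal E(O(1),\sigma)$, with $d=\rho u$ and $g=\rho^2/2$. If $\|u\|\equiv1$, it has the form (6) with $F=-\rho u$.*

*Proof.* The formulas for $d$ and $g$ are immediate. The assumptions bound $d'$ and $g''$, and $\langle g',d\rangle=\rho^2\langle\rho',u\rangle\le-\sigma g$. □

Fix a smooth cutoff $\omega:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$, with $|\omega'|\le2$.

THEOREM 5.1 *There are absolute constants $L_0,\sigma_0,c$ with the following property. Let $0<\sigma\le\sigma_0$ and $R>0$, and let $n$ be sufficiently large in terms of $\sigma$ and $R$. For every $R$-bounded randomized method making at most $c\sigma^{-4/3}$ calls to the local oracle, there is a problem of the form (6) in $\mathcal E(L_0,\sigma)$ on which it halves the gap with probability at most $1/10$.*

*Proof.* Let $N$ be large, and put $s=N^{-1/4}$ and $\nu=s^3/10$. For orthonormal vectors $e_0,\dots,e_{N+1}$, use the variables
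$$t=\langle y,e_0\rangle/s,\qquad\zeta_i=\langle y,e_i\rangle/s^2\quad(1\le i\le N),\qquad w=\langle y,e_{N+1}\rangle.$$
Call $i$ *active* at $y$ if $t-i\in[0,1)$ modulo $N$. Exactly one index is active. The variable $t$ serves as a clock, and a query will reveal only the active direction.

*Construction.* Define $P(t,\zeta)$, with period $N$ in $t$, by
$$P(t,\zeta)=\begin{cases}S(\zeta+S(t))-S(t),&0\le t\le1,\\(1-\lambda)\big(S(\zeta+1)-1\big)+\lambda S(\zeta),&1\le t\le N,\end{cases}$$
where $\lambda=S\big(\frac{t-1}{N-1}\big)$. This function is smooth and $|P|\le1$. If $|\zeta|\le\frac14$, it vanishes unless $t\in(\frac14,\frac34)$ modulo $N$.

Let $B$ be the smooth $1$-periodic extension of $S(t)-t$ from $[0,1]$. Put
$$\varphi=\frac1{10N}\Big[B(t)+\sum_jP(t-j,\zeta_j)\Big],\qquad\theta=\frac1N\sum_jS(4|\zeta_j|),\qquad\chi=S(8\theta).$$
Put also $v=e_0-sS'(t-i)e_i$, where $i$ is active and $t-i$ is reduced modulo $N$.

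We have $|\varphi|\le\frac15$. Since $Ns^4=1$, the first two derivatives in $y$ of $\varphi$ and $\chi$ are $O(1)$, and so is $v'$. The derivatives of $\varphi$ and $\chi$ along $e_0$ and along $v$ are $O(\nu)$.

Along $v$, the active quantity $\zeta_i+S(t-i)$ is constant. Thus $B$ and the active term together contribute $-\nu$ to $\langle\varphi',v\rangle$. An inactive term contributes at most $3\nu/(N-1)$, and it contributes nothing if $|\zeta_j|\le\frac14$. Since $\chi=1$ whenever $\theta\ge\frac3{32}$, we obtain
$$\langle\varphi',v\rangle\le\nu(-1+4\theta)\le\nu\big(-\tfrac58+4\chi^2\big). \tag{7}$$

Choose a smooth $Z$ with $Z=0$ on $[-\frac12,\frac12]$, $0\le Z'\le1$, and $Z'=1$ for $|w|\ge1$. Define
$$\rho=1-Z(w)+\omega(w)(\varphi-4\nu\chi w),$$
$$\bar u=e_0+\omega(w)(v-e_0)+\big(\omega(w)\chi+Z'(w)\big)e_{N+1}.$$
For $|w|\le1$, (7) gives
$$\langle\rho',\bar u\rangle\le\nu\big(-\tfrac58+4\chi^2\big)+O(\nu^2)-(Z'+4\nu\chi)(Z'+\chi)\le-\nu/2.$$
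For $|w|\ge1$, we have $\rho'_w\le-\frac12$ and the last component of $\bar u$ is at least $1$. The other terms contribute $O(\nu)$, so the same bound holds.

On each of the regions $w\ge2$ and $w\le-2$, $\rho$ is affine and $\bar u$ is constant. Elsewhere $\rho=O(1)$. Since $1\le\|\bar u\|\le3$, Lemma 5.1 applies to $u=\bar u/\|\bar u\|$ with $\sigma=\nu/3$.

*Hardness.* Fix $e_0$ and choose the other vectors as a uniformly random frame in $e_0^\perp$. Suppose that the number of queries, including the output, is less than $N/32$. At each query, disclose the active vector. Simulate the oracle by setting $w$ and all undisclosed $\zeta_j$ to zero, and by setting $\chi=0$.

By Lemma 4.1, for large $n$, with probability at least $9/10$ every query has $|w|<\frac12$ and $|\zeta_j|<\frac1{16}$ for all undisclosed $j$. Near such a query $\chi=Z=0$, and the undisclosed terms of $\varphi$ vanish. Hence the simulated answers are exact.

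On this event the output has $\rho=1+\varphi\ge\frac45$, whereas $\rho(0)=1$. Its gap is therefore at least $\frac{16}{25}g(0)$. Averaging over the frame and taking $N$ proportional to $\sigma^{-4/3}$ completes the proof. □

The last result shows that randomization is essential when only best responses are observed.

THEOREM 5.2 *There are absolute constants $L_0,\sigma_0,c$ with the following property. Let $0<\sigma\le\sigma_0$, $T\le c\sigma^{-2}$ and $n\ge T+3$. Every deterministic method making $T$ calls to the best-response oracle fails to halve the gap on some problem in $\mathcal E(L_0,\sigma)$.*

*Proof.* Fix a unit vector $e_0$, and answer every query $y$ with $y+e_0/3$. Afterwards, choose a unit vector $e_1$ orthogonal to $e_0$, to the queries and to the output. Write $t=\langle y,e_0\rangle$ and $w=\langle y,e_1\rangle$. Let $Q$ be the set of values of $t$ at the origin, the queries and the output.

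Put $\nu=16\sigma$. Mollifying the indicator of the $\nu$-neighbourhood of $Q$ gives a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $Q$, satisfies $\beta'=O(1/\nu)$, and has support of measure at most $4\nu(T+2)$. Put $\psi(t)=\nu\int_0^t\beta$. Then $\psi''=O(1)$, and $|\psi|\le\frac14$ if $c$ and $\sigma_0$ are small. Define
$$\rho=1-w-\omega(w)\psi(t),\qquad\bar u=\omega e_0+\big(\omega\nu(1-\beta)+1-\omega\big)e_1.$$
Since $\rho'_w\le-\frac12$,
$$\langle\rho',\bar u\rangle\le-\omega^2\nu\beta-\tfrac12\big(\omega\nu(1-\beta)+1-\omega\big)\le-\nu/8.$$

Choose a smooth $\vartheta:\mathbb R\to[\frac14,\frac12]$ with compactly supported derivative and with $\vartheta(r)=1/(3r)$ on $[\frac34,\frac54]$. Put $u=\vartheta(\rho)\bar u$. As in the previous proof, the derivative bounds of Lemma 5.1 hold, and $\langle\rho',u\rangle\le-\sigma/2$.

At the queries and the output we have $w=0$, $\beta=1$ and $\rho\in[\frac34,\frac54]$. Hence $d=e_0/3$ there, so all the answers were correct. The gap at the output is at least $\frac9{16}g(0)$. □

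## 6. Concluding remarks

Theorems 3.1 and 4.1 determine the dimension-free cost of minimizing a smooth gap function as a black box. Its exponent $3/2$ lies strictly between the exponent $2$ of the classical descent methods and the exponent $1$ that Proposition 3.1 attains, up to a logarithm, under strong $\nabla$-monotonicity. When only the descent property is known, Theorems 5.1 and 5.2 show that rule (B) and the step of Proposition 2.2 are optimal in their respective models.

Algorithm 3.1 needs bounds for $L$ and $\sigma$, and it need not decrease $g$ at every iteration. Our lower bounds concern a fixed relative accuracy and do not establish the factor $\log(1/\varepsilon)$. Finally, the bifunction in Theorem 4.1 has a nonquadratic auxiliary term. We do not know whether the exponent $3/2$ in Remark 5.1 is optimal for the quadratic regularization (6) of a strongly monotone operator.
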